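\documentclass[journal,draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gin}{in}
\DeclareMathOperator{\gout}{out}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\allowdisplaybreaks

\begin{document}
\title{Undecidability of the Capacity Region of\\
Linear Interference Relay Channels over $\Z_{p^9}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang, Lee, Chung and Suh found the capacity region of an injective deterministic interference channel aided by a relay with a common noiseless link. They assume that the relay's observation is determined by the input and the direct output of either source-destination pair. We show that no comparable formula exists without this assumption, even if the relay only observes a sum in a finite abelian group. For a class of such channels, we prove that the cut-set bound is achievable by arbitrary codes if and only if it is achievable with a linear relay. This has two consequences. First, for every prime $p$, no algorithm decides whether the cut-set bound is tight for a given five-node channel whose outputs are all linear modulo $p^9$. Second, if one cross link may be nonlinear, no algorithm approximates the sum capacity to within any fixed number of bits. The alphabet sizes are unbounded in both statements. All of these channels have single-letter capacity regions when the relay link is removed or has unlimited rate.
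\end{abstract}

\section{Introduction}
El Gamal and Costa \cite{EGC} showed that the Han-Kobayashi scheme \cite{HK} is optimal for injective deterministic interference channels. Kim \cite{Kim} solved the relay channel with a noiseless relay link when the relay's observation is a function of the channel input and the destination's output. Kang, Lee, Chung and Suh \cite{KLCS} brought the two results together. Using Han-Kobayashi coding with noisy network coding \cite{NNC}, they obtained the capacity region of the injective discrete memoryless interference relay channel (DM-IRC) in which Kim's condition holds at both destinations. Constant-gap results for Gaussian channels also restrict what the relay hears: it is weak in \cite{ZhouYu} and hears one source in \cite{Bassi}.

One would like to remove the condition on the relay. Linear deterministic channels \cite{ADT} appear to be the easiest case. They are automatically injective, and they remain injective when the relay's observation is given to both destinations. Thus \cite{EGC} settles link rates zero and infinity, and only the rates in between are in question.

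We show that this case is undecidable. With two sources, two destinations, one relay and linear outputs modulo $512$, no algorithm can tell whether the capacity region equals the cut-set bound. For our channels, this is the same as asking whether each relay bit adds two bits to the sum capacity. If one cross link is nonlinear, as \cite{KLCS} permits, even approximation to within a constant gap is impossible. Both results rest on a converse which extracts a linear relay map from any code that comes close to the cut-set bound.

Several hardness results precede ours. Kamath et al. \cite{Kamath} reduced multiple-unicast network coding to two-unicast network coding. Undecidability is known for exact solvability of network coding \cite{Li}, for approximate linear and entropic representability \cite{KY,Yashfe}, and for linear rank inequalities and index coding thresholds \cite{Dio,Bag}. In these works the number of nodes or variables is unrestricted. Wydaeghe \cite{Wyd} constructed Gaussian networks with many nodes and noncomputable capacity, and surveys recent noncomputability results for general discrete relay and interference channels. The latter make the general DM-IRC uncomputable because a component channel already is. In our setting the interference channel is solved, and in the first result the whole network is linear. To our knowledge, no undecidability result was known for linear deterministic networks on five nodes.

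The proofs borrow the following ideas. The converse uses the polynomial Freiman-Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2}. That one subgroup of an abelian $p$-group can encode a configuration of many subspaces is known from representation theory \cite{RS}. The passage from Kharlampovich's group \cite{Kh} to approximate matrix equations follows K\"uhne and Yashfe \cite{KY}. The gap needed for inapproximability comes from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}.

Section \ref{sec:model} defines the channels. Section \ref{sec:main} gives the condition for the cut-set bound to be tight and relates it to matrix equations. Section \ref{sec:lin} treats linear channels, and Section \ref{sec:gap} treats approximation.

\section{Model}\label{sec:model}
We use the node labels of \cite{KLCS}. Sources 1 and 2 send independent uniform messages to destinations 4 and 5, respectively. At time $i$, the relay (node 3) sends a function $X_{3i}$ of its past observations $Y_3^{i-1}$. The capacity region is defined with vanishing average probability of error, and $\Cs$ is its largest sum rate. Logarithms are to base 2 unless indicated.

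An injective DM-IRC with a common link has outputs
\begin{align*}
Y_3&=y_3(X_1,X_2), & Y_4&=(Y_4',X_3), & Y_5&=(Y_5',X_3),\\
T_j&=t_j(X_j), & Y_4'&=y_4(X_1,T_2), & Y_5'&=y_5(X_2,T_1),
\end{align*}
where $y_4$ and $y_5$ are one-to-one in their second arguments. The link rate is $R_0=\log|\mathcal{X}_3|$. Theorem 2 of \cite{KLCS} gives the capacity region under the additional condition
\begin{equation}\label{eq:rec}
Y_3=f_1(X_1,Y_4')=f_2(X_2,Y_5').
\end{equation}

We drop \eqref{eq:rec} and study the following subclass. Let $G=\A\oplus\B$ be a finite abelian group and let $\mathcal V$ be a finite set with at least two elements. Let $t$ be a function on $G$ whose level sets are cosets, that is, $t^{-1}(t(s))=s+K_s$ for a subgroup $K_s$ which may depend on $t(s)$. An \emph{adder-relay channel} has inputs
\[
X_j=(S_j,V_j),\quad S_j=(A_j,B_j)\in\A\oplus\B,\quad V_1\in\B,\quad V_2\in\mathcal V,\quad X_3\in\B,
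\]
interference signals $T_1=V_1$ and $T_2=(t(S_2),V_2)$, and outputs
\begin{equation}\label{eq:ch}
Y_3=S_1+S_2,\qquad Y_4'=(A_1,T_2),\qquad Y_5'=(A_2,T_1).
\end{equation}
Write $a=\log|\A|$, $b=\log|\B|=R_0$, $g=a+b$ and $c=\log|\mathcal V|$.

The channel is \emph{linear modulo $m$} if $G$ and $\mathcal V$ are $\Z_m$-modules and $t$ is a homomorphism. Every finite $\Z_m$-module is both a quotient and a submodule of some $\Z_m^k$. Hence a linear channel can be written with vector inputs and channel matrices over $\Z_m$ without changing its capacity region.

The cut-set bound for \eqref{eq:ch} is the square $0\le R_1,R_2\le g$. Indeed, the cuts $\{1,3,5\}$ and $\{2,3,4\}$ give these two upper bounds, and independent uniform inputs give every cut a value of at least $g$ per separated pair. We define
\[
\Delta=2g-\Cs,
\]
so that the cut-set bound is tight if and only if $\Delta=0$. Without the relay, the sum capacity is $2a=2g-2R_0$. With an unlimited link, the outputs $(Y_4',Y_3)$ and $(Y_5',Y_3)$ form an injective interference channel, to which \cite{EGC} applies.

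\section{Main results}\label{sec:main}
Let $S^n=(A^n,B^n)$ be uniform on $G^n$, let $t$ act letter by letter, and define
\begin{equation}\label{eq:lambda}
\lambda=\inf_{n\ge1}\ \inf_{\sigma\in\operatorname{Hom}(\A^n,\B^n)}\ \frac1n H\big(B^n-\sigma A^n\,\big|\,t(S^n)\big).
\end{equation}

\begin{theorem}\label{thm:cut}
The cut-set bound of an adder-relay channel is tight if and only if $\lambda\le c$. In that case it can be approached with a relay that applies a homomorphism to each received block. Moreover, if $mG=0$, then
\begin{equation}\label{eq:stab}
\lambda\le c+\kappa_m\Delta+g\sqrt{\Delta},
\end{equation}
where $\kappa_m$ depends only on $m$.
\end{theorem}
\begin{IEEEproof}
Suppose $\lambda\le c$. Choose $n$ and $\sigma$ for which the value in \eqref{eq:lambda} is less than $c+\epsilon$. Source $j$ sends a uniform message as $k$ uncoded blocks $S_j^n$. For each block, put $\Phi_j=B_j^n-\sigma A_j^n$. The relay computes $\Phi_1+\Phi_2$ from $Y_3^n$ and sends it in the next block. Source 1 sends $\Phi_1$ on $V_1$. Source 2 sends on $V_2$ a Slepian-Wolf description of its $k$ values of $\Phi_2$, for a decoder that knows $t(S_2)$. This takes at most $kn(1+\epsilon/c)+1$ channel uses, and the error probability vanishes as $k\to\infty$.

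Each destination now has $\Phi_1+\Phi_2$ and the term of the other source. It obtains its own $\Phi_j$, and then $B_j^n=\Phi_j+\sigma A_j^n$. Letting $k\to\infty$ and $\epsilon\to0$ gives the rate pair $(g,g)$. The converse follows from \eqref{eq:stab}, which is proved in Appendix \ref{app:conv}.
\end{IEEEproof}

\begin{remark}
If the channel is linear modulo a prime and $K=\ker t$, then $\lambda=\log|K\cap\B|$. This is attained by any $\sigma$ whose graph contains a complement of $K\cap\B$ in $K$. The formula already fails modulo 4. For $\A=\Z_4$, $\B=\Z_2$ and $K=\{(0,0),(2,1)\}$, we have $K\cap\B=0$ but $\lambda=1$, since every homomorphism $\sigma$ vanishes on $2\A^n$. Our reduction exploits restrictions of this kind.
\end{remark}

A \emph{system} over $\F_p$ is a finite set $\mathcal F$ of polynomials in noncommuting variables $z_1,\dots,z_k$. When $p=2$, some variables may be \emph{marked}. The \emph{defect} of the system is
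\[
\omega=\inf_{n\ge1}\ \min_{Z_1,\dots,Z_k\in\F_p^{n\times n}}\ \frac1n\sum_{f\in\mathcal F}\rank f(Z_1,\dots,Z_k).
\]
Here a marked variable must be assigned a partial permutation matrix, that is, a $0/1$ matrix with at most one $1$ in each row and column.

\begin{theorem}\label{thm:red}
Fix a prime $p$. There is an algorithm which, given a system over $\F_p$, outputs an adder-relay channel and an integer $\kappa$ such that
\[
\Delta=0\iff\omega=0,\qquad\text{and}\qquad \omega\le\kappa\big(\Delta+\sqrt\Delta\big).
\]
If no variable is marked, the channel is linear modulo $p^9$. Otherwise, all of its maps except $t$ are linear modulo $2^{15}$.
\end{theorem}
\begin{IEEEproof}
The construction and its analysis are in Appendix \ref{app:red}.
\end{IEEEproof}

\section{Undecidability for a class of linear interference relay channels}\label{sec:lin}
\begin{theorem}\label{thm:lin}
For every prime $p$, there is no algorithm that decides whether the cut-set bound is tight for a given adder-relay channel that is linear modulo $p^9$. Equivalently, it is undecidable whether $(g,g)$ lies in its capacity region.
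\end{theorem}
\begin{IEEEproof}
Kharlampovich \cite{Kh} constructed a finitely presented solvable group $\mathcal G=\langle\mathcal S\mid\mathcal R\rangle$ with undecidable word problem. Take a variable $z_s$ for each $s\in\mathcal S\cup\mathcal S^{-1}$, and read words as monomials in these variables. Given a word $w$, form the unmarked system
\begin{equation}\label{eq:grp}
z_sz_{s^{-1}}-1\ \ (s\in\mathcal S\cup\mathcal S^{-1}),\qquad r-1\ \ (r\in\mathcal R),\qquad u_1(w-1)v_1+u_2(w-1)v_2-1,
\end{equation}
where $u_1,u_2,v_1,v_2$ are new variables. By Theorem \ref{thm:red}, it suffices to show that $\omega=0$ if and only if $w\ne1$ in $\mathcal G$.

If $w=1$, then $w-1$ lies in the two-sided ideal generated by the first two families in \eqref{eq:grp}. Thus $1=\sum_{i=1}^{\ell}\alpha_if_i\beta_i$ for some $f_i\in\mathcal F$ and polynomials $\alpha_i,\beta_i$. Taking ranks gives $\omega\ge1/\ell$.

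Suppose $w\neq1$. Since solvable groups are amenable, there are finite sets $\Omega\subset\mathcal G$ of size $n\to\infty$ with $|s\Omega\setminus\Omega|=o(n)$ for every $s$. On $\F_p^\Omega$, let $Z_s$ send the basis vector $e_x$ to $e_{sx}$ if $sx\in\Omega$, and to zero otherwise. The polynomials of the first two families then have $o(n)$ nonzero columns.

All but $o(n)$ columns of $w(Z)-I$ have the form $e_{wx}-e_x$ with $wx\ne x$. They are the edges of a graph on $\Omega$ with $o(n)$ isolated vertices, so a spanning forest gives $\rank(w(Z)-I)\ge n/2-o(n)$. We can therefore choose $U_i$ and $V_i$ so that the two matrices $U_i(w(Z)-I)V_i$ are projections onto disjoint sets of $n/2-o(n)$ coordinates. The last polynomial then has rank $o(n)$, and $\omega=0$.
\end{IEEEproof}

\begin{remark}
For a channel that is linear modulo $p^9$ and satisfies \eqref{eq:rec}, uniform inputs maximize every entropy in \cite[Theorem 2]{KLCS}. Its capacity region is thus a rational polygon, in units of $\log p$, which can be computed from the channel matrices. Theorem \ref{thm:lin} excludes every such description once \eqref{eq:rec} is dropped, however many inequalities are allowed. We do not claim that the exponent 9 is the smallest possible.
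\end{remark}

\section{Approximation of the sum capacity of injective interference relay channels}\label{sec:gap}
\begin{theorem}\label{thm:gap}
For every $\gamma>0$, there is no algorithm that computes $\Cs$ to within $\gamma$ bits for every adder-relay channel with $2^{15}G=0$. Here $t$ may be nonlinear.
\end{theorem}
\begin{IEEEproof}
A \emph{test} consists of a finite set $\mathcal K$ of words in the free group on a finite set $\mathcal S$, together with a family of forbidden subsets of $\mathcal K$. When the free group acts on a finite set, call a point $x$ \emph{bad} if $\{w\in\mathcal K:wx=x\}$ is forbidden. We use the following result \cite[Theorems 7.3 and 7.4]{BCLV}, \cite{BCV}. From a Turing machine one can compute a test and a rational $\epsilon_0>0$ such that:
\begin{itemize}
\item if the machine halts, some action on a nonempty finite set has no bad point;
\item otherwise, at least a fraction $\epsilon_0$ of the points are bad in every such action.
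\end{itemize}
The tests in \cite{BCLV} draw a random challenge. To get the form above, forbid each subset that fails some challenge of positive probability.

Take marked variables $z_s$ for $s\in\mathcal S\cup\mathcal S^{-1}$, and $h_{w,i}$ for $w\in\mathcal K$ and $0\le i\le3$. The system over $\F_2$ consists of
\[
z_sz_{s^{-1}}-1,\qquad h_{w,i}^2-h_{w,i},\qquad \sum_{i=0}^3h_{w,i}-1,\qquad (w-1)h_{w,0},\qquad h_{w,i}\,w\,h_{w,i}\ \ (i\ne0),
\]
and of $\prod_{w\in\mathcal K'}h_{w,0}\prod_{w\in\mathcal K\setminus\mathcal K'}(1-h_{w,0})$ for each forbidden $\mathcal K'$.

Suppose an action has no bad point. For each $w$, give its fixed points color 0, and color its other cycles properly with $1,2,3$. Assign the permutation matrices of the action to the $z_s$, and the diagonal projections onto the color classes to the $h_{w,i}$. Every polynomial vanishes, so $\omega=0$.

Conversely, consider $n\times n$ partial permutation matrices for which the ranks sum to $\eta$. The constants below are computable from the test. Each polynomial evaluates to a matrix with $O(1)$ nonzero entries in every row and column. By greedily selecting columns with disjoint supports, we see that it has $O(\eta)$ nonzero columns.

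It follows that $Z_s$ and $Z_{s^{-1}}$ agree with a permutation and its inverse outside $O(\eta)$ columns. Also, if a partial permutation $P$ satisfies $P^2e_x=Pe_x$, then $Pe_x\in\{0,e_x\}$. So the matrices assigned to the $h_{w,i}$ agree with diagonal projections outside $O(\eta)$ columns. After these replacements the ranks are still $O(\eta)$, and hence all polynomials vanish on $e_x$ for all but $O(\eta)$ points $x$.

For each $w$, such a point $x$ has at least one color. Color 0 forces $wx=x$, and any other color forces $wx\ne x$. Thus $x$ has color 0 exactly when $wx=x$, and the last family of polynomials shows that $x$ is not bad. If the machine does not halt, we conclude that $\epsilon_0=O(\omega)$.

By Theorem \ref{thm:red}, we can now compute a channel and a rational $\Delta_0>0$ such that $\Delta=0$ if the machine halts and $\Delta\ge\Delta_0$ otherwise. The product of $k$ copies is again an adder-relay channel. Its sum capacity is $k\Cs$, since the copies can be used separately and any code for the product can be run serially on one copy. If $k\Delta_0>2\gamma$, an estimate of its sum capacity to within $\gamma$ bits decides whether the machine halts.
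\end{IEEEproof}

\begin{remark}
Every inner or outer bound on $\Cs$ that an algorithm can evaluate to within one bit therefore has an unbounded gap on this class. We leave open whether $\Cs$ can be approximated when $t$ is linear. Our results make no assertion about Gaussian channels.
\end{remark}

\appendices
\section{Converse proof of Theorem \ref{thm:cut}}\label{app:conv}
For random variables in a finite abelian group, let $\mathrm d(\xi;\zeta)=H(\xi'-\zeta')-\frac12H(\xi)-\frac12H(\zeta)\ge0$, where $\xi'$ and $\zeta'$ are independent copies. Let $U_L$ denote an independent uniform element of a subgroup $L$. We use four known facts.
\begin{itemize}
\item[(F1)] For independent $\xi,\zeta,\chi$, we have $H(\xi+\zeta+\chi)+H(\xi)\le H(\xi+\zeta)+H(\xi+\chi)$ \cite[Appendix A]{GGMT1}.
\item[(F2)] For jointly distributed $\xi,\zeta$ with sum $Y$, the entropic Balog-Szemer\'edi-Gowers lemma \cite[Appendix A]{GGMT1} states that
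\[
\sum_yp(y)\,\mathrm d\big((\xi|Y=y);(\zeta|Y=y)\big)\le3I(\xi;\zeta)+2H(Y)-H(\xi)-H(\zeta).
\]
\item[(F3)] In a group annihilated by $m$, for any $\xi,\zeta$ there is a subgroup $L$ with $\mathrm d(\xi;U_L)\le C_0m^3\,\mathrm d(\xi;\zeta)$, where $C_0$ is absolute \cite[Theorem 1.3]{GGMT2}.
\item[(F4)] A random element of $G^n$ with entropy at least $ng-\delta$ can be coupled with a uniform one so that their expected Hamming distance is at most $\sqrt{n\delta}$ \cite{Marton}.
\end{itemize}

Fix a code of length $n$. We omit the superscript $n$ on random variables and write $Y=S_1+S_2$ and $W=X_3^n$. Note that $W$ is a function of $Y$. Put
\[
\delta=2ng-I(X_1;Y_4)-I(X_2;Y_5).
\]
By Fano's inequality, there is a sequence of codes with $\limsup\delta/n\le\Delta$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
n\lambda\le nc+O(\delta)+g\sqrt{n\delta},
\end{equation}
where the implied constants in this appendix depend only on $m$.

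\subsubsection{Entropy bounds}
Since $X_1$ and $X_2$ are independent,
\[
I(X_1;Y_4)=H(A_1,W|T_2)-H(W|X_1,T_2),\qquad H(A_1,W|T_2)\le ng,
\]
and likewise for the other pair. Each mutual information thus lies between $ng-\delta$ and $ng$, and
\begin{equation}\label{eq:basic}
H(A_1,W|T_2)\ge ng-\delta,\qquad H(W|X_1,T_2)\le\delta,\qquad H(W|X_2,T_1)\le\delta.
\end{equation}
Given $X_1$, the output $Y_5$ is a function of $S_2$. Hence
\begin{equation}\label{eq:unif}
H(S_2)\ge I(X_2;Y_5|X_1)\ge ng-\delta,\qquad I(X_1;Y)=H(Y)-H(S_2)\le\delta.
\end{equation}
The inputs remain independent given $(T_1,T_2)$, so
\[
H(W|T_1,T_2)\le I(X_1;W|X_2,T_1)+H(W|X_1,T_2)\le2\delta.
\]
The first inequality of \eqref{eq:basic} gives $H(W)\ge nb-\delta$. Therefore
\begin{equation}\label{eq:sum}
H(Y|W)\le na+\delta,\qquad H(Y|T_1,T_2)\le na+3\delta.
\end{equation}
Next, $H(A_1,W|T_2)\le H(T_1)+H(A_1|T_1)+2\delta$ and $H(T_1)\le nb$, so $H(A_1|T_1)\ge na-3\delta$. With $U=(T_1,Y)$, we obtain from \eqref{eq:unif} that
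\begin{equation}\label{eq:big}
H(S_2|U)=H(S_1|U)\ge H(A_1|U)\ge na-4\delta.
\end{equation}
Finally,
\begin{equation}\label{eq:ind}
I(S_1;S_2|T_1,W)\le I(X_1;X_2,W|T_1)=I(X_1;W|X_2,T_1)\le\delta.
\end{equation}

\subsubsection{Finding a subgroup}
Let $\xi_u$ and $\zeta_u$ have the laws of $S_1$ and $S_2$ given $U=u$, and take them independent of all other variables. Apply (F2) conditionally on $(T_1,W)$, which is a function of $U$. By \eqref{eq:sum}--\eqref{eq:ind}, the average of $\mathrm d(\xi_u;\zeta_u)$ over $u$ is at most
\[
3\delta+2(na+\delta)-2(na-4\delta)=13\delta.
\]
If $(S_2',T_2')$ is an independent copy of $(S_2,T_2)$, the average of $H(\xi_u+S_2|T_2)$ is
\[
H(S_1+S_2'|U,T_2')\le H(S_1+S_2'|T_1,T_2')=H(Y|T_1,T_2)\le na+3\delta.
\]
Let $\pi:G^n\to\A^n$ be the projection. The three quantities
\[
\mathrm d(\xi_u;\zeta_u),\qquad na-H(\pi\xi_u),\qquad H(\xi_u+S_2|T_2)-H(\pi\xi_u)
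\]
are nonnegative, with averages at most $13\delta$, $4\delta$ and $7\delta$. Fix $u$ for which their sum is at most $24\delta$, and write $\xi=\xi_u$. Then all of $H(\pi\xi)\le H(\xi)\le H(\xi+S_2|T_2)$ are within $24\delta$ of $na$.

By (F3), there is a subgroup $L\le G^n$ with $\mathrm d(\xi;U_L)=O(\delta)$. The nonnegative numbers $H(\xi+U_L)-H(\xi)$ and $H(\xi+U_L)-\log|L|=H(\xi\bmod L)$ sum to twice this distance. Consequently,
\begin{equation}\label{eq:L}
\log|L|\le na+O(\delta),\qquad\log|\pi L|\ge H(\pi\xi)-H(\xi\bmod L)\ge na-O(\delta).
\end{equation}
Applying (F1) for each value of $T_2$ gives
\begin{align}
H(S_2\bmod L|T_2)&\le H(\xi+S_2+U_L|T_2)-\log|L|\nonumber\\
&\le\big[H(\xi+S_2|T_2)-H(\xi)\big]+\big[H(\xi+U_L)-\log|L|\big]=O(\delta).\label{eq:S2L}
\end{align}

\subsubsection{Replacing the subgroup by a graph}
By \eqref{eq:L}, $|L\cap\B^n|\le2^{O(\delta)}$. Successively pass to kernels of characters of $L$, choosing each character to be nontrivial on what remains of $L\cap\B^n$. There are $O(\delta)$ steps, each of index at most $m$. The result is a subgroup of index $2^{O(\delta)}$ in $L$ that meets $\B^n$ trivially. It is the graph of a homomorphism $\sigma':\A'\to\B^n$, where $\A'$ has index $2^{O(\delta)}$ in $\A^n$.

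Write $\A^n$ as a direct sum of at most $\log m$ groups, each of the form $\Z_{p^l}^N$. By the Smith normal form, each has a basis with all but $O(\delta)$ elements in $\A'$. Define a homomorphism $\sigma:\A^n\to\B^n$ to equal $\sigma'$ on the basis elements in $\A'$ and zero on the others. Its graph $\Gamma$ satisfies $|\Gamma\cap L|\ge2^{na-O(\delta)}$, so $\Gamma\cap L$ has index $2^{O(\delta)}$ in $L$. By \eqref{eq:S2L}, $H(S_2\bmod\Gamma|T_2)=O(\delta)$. As $H(V_2)\le nc$,
\begin{equation}\label{eq:code}
H\big(S_2\bmod\Gamma\,\big|\,t(S_2)\big)\le nc+O(\delta).
\end{equation}

\subsubsection{Passing to a uniform input}
For $s\in G^n$, let $K_s=\prod_iK_{s_i}$ and
\[
F(s)=\log|K_s|-\log|K_s\cap\Gamma|=\log|(K_s+\Gamma)/\Gamma|.
\]
The class of $S=(A,B)$ modulo $\Gamma$ is described by $B-\sigma A$. For uniform $S$, we thus have
\begin{equation}\label{eq:F}
H\big(B-\sigma A\,\big|\,t(S)\big)=\E F(S).
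\end{equation}
The chain rule for relative entropy with respect to the uniform law, together with \eqref{eq:unif}, gives $H(S_2|t(S_2))\ge\E\log|K_{S_2}|-\delta$. Given both $t(S_2)$ and $S_2\bmod\Gamma$, the variable $S_2$ is confined to a coset of $K_{S_2}\cap\Gamma$. Hence \eqref{eq:code} yields $\E F(S_2)\le nc+O(\delta)$.

Changing one letter of $s$ changes $F(s)$ by at most $g$. By (F4) and \eqref{eq:F}, $n\lambda\le\E F(S)\le\E F(S_2)+g\sqrt{n\delta}$. This proves \eqref{eq:goal}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:red}}\label{app:red}
We pass through a problem about subspaces. A \emph{demand} is a pair of subspaces $D'\subseteq D\subseteq\F_p^e$. A subspace $N\subseteq(\F_p^e)^n$ \emph{meets} it if $D^n\subseteq N+(D')^n$. We call the $e$ coordinates \emph{wires}, so that an element of $N$ assigns a vector in $\F_p^n$ to each wire.

When $p=2$, some wires may be declared \emph{erasable}. Let the random set $J$ contain all coordinates on the other wires, and each coordinate on an erasable wire independently with probability $1/2$. Write $N|_J$ for the projection of $N$ onto $J$, and define
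\[
\rho(N)=\E\dim N|_J,\qquad\rho^*=\inf\{\rho(N)/n:\ n\ge1,\ N\text{ meets all demands}\}.
\]
Without erasable wires, this is the linear coding problem for linear computation broadcast \cite{YJ}.

\setcounter{subsubsection}{0}
\subsubsection{From demands to a channel}
\begin{lemma}\label{lem:carry}
Let $(D_i',D_i)$, $1\le i\le r$, be demands with $\sum_iD_i=\F_p^e$, and let $2q$ wires be erasable. One can compute $\A,\B,t$ such that $p^{2r-1}G=0$ and
\[
\lambda=(\beta+\rho^*)\log p,\qquad\text{where }\ \beta=\sum_{i=1}^ri\dim D_i'-e+q.
\]
If $q=0$, then $t$ is a homomorphism.
\end{lemma}
\begin{IEEEproof}
Extend a basis of $D_i'$ to a basis of $D_i$. Let $G_i=\A_i\oplus\B_i$ be the free $\Z_{p^{2i-1}}$-module on this basis, where $\B_i$ is generated by the basis of $D_i'$. Reduction modulo $p$ gives a surjection $\iota_i:G_i\to D_i$. Define
\[
G^\circ=\bigoplus_ip^{i-1}G_i,\qquad\tau:G^\circ\to\F_p^e,\qquad\tau\Big(\sum_ip^{i-1}s_i\Big)=\sum_i\iota_i(s_i).
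\]
The map $\tau$ is well defined and surjective, and it vanishes on each $p^iG_i$.

If $q=0$, take $\A=\bigoplus\A_i$, $\B=\bigoplus\B_i$ and $t(s)=s\bmod\ker\tau$. If $q>0$, add a summand $\Theta=\Z_2^{2q}$ to $\B$. An element $\theta\in\Theta$ specifies which erasable wires are kept. Let $K_\theta$ consist of those $s\in G^\circ$ for which $\tau(s)$ vanishes on all wires that are not erased, and put $t(s,\theta)=(s\bmod K_\theta,\theta)$. The level sets of $t$ are cosets of the subgroups $K_\theta\times\{0\}$.

Fix $\sigma$ with graph $\Gamma$. We evaluate \eqref{eq:F}. Replacing the $\Theta$-component of $\sigma$ by zero can only enlarge $K_s\cap\Gamma$, so we may assume it is zero. Let $\sigma_{ji}:\A_i^n\to\B_j^n$ be the other components. We claim that
\begin{equation}\label{eq:off}
p^{i-1}\sigma_{ji}(\A_i^n)\subseteq p^j\B_j^n\qquad(j\ne i).
\end{equation}
This is clear for $j<i$. For $j>i$, the image of $\sigma_{ji}$ is annihilated by $p^{2i-1}$, so it lies in $p^{2j-2i}\B_j^n$. The claim follows because $(i-1)+(2j-2i)\ge j$.

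Let $\A^\circ=\A\cap G^\circ$. By \eqref{eq:off}, $\Gamma\cap(G^\circ)^n$ is the graph of $\sigma$ over all of $(\A^\circ)^n$, and its image under $\tau$ is
\[
N_\sigma=\sum_{i=1}^r\{\iota_i(s+\sigma_{ii}s):s\in\A_i^n\}.
\]
This subspace meets all demands. Conversely, suppose $N$ meets all demands. For each basis element $s$ of the free module $\A_i^n$, we can choose $\sigma_{ii}s\in\B_i^n$ with $\iota_i(s+\sigma_{ii}s)\in N$. Thus $N$ contains some $N_\sigma$, and $\rho^*$ is the infimum of $\rho(N_\sigma)/n$.

For uniform $S$, the set of kept coordinates has the law of $J$, and
\[
\log_p|K_S|=n\log_p|G^\circ|-|J|,\qquad\log_p|K_S\cap\Gamma|=n\log_p|\A^\circ|-\dim N_\sigma|_J.
\]
Since $\E|J|=n(e-q)$ and $\log_p|G^\circ/\A^\circ|=\sum_ii\dim D_i'$, the right side of \eqref{eq:F} equals $(n\beta+\rho(N_\sigma))\log p$.
\end{IEEEproof}

Marked variables are handled by the next lemma, whose proof is in Appendix \ref{app:perm}. It is not needed for Theorem \ref{thm:lin}.

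\begin{lemma}\label{lem:perm}
Let $N\subseteq\F_2^\nu\times\F_2^\nu$ be a subspace that projects onto both factors, and let all coordinates be erasable. Then $\eta=\rho(N)-3\nu/4$ is nonnegative, and $\dim N\le\nu+4\eta$. Moreover, $N$ contains the graph of a matrix that differs from a permutation matrix by rank $O(\eta)$, with an absolute implied constant.
\end{lemma}

\subsubsection{From a system to demands}
From now on, implied constants are computable from the system. We may assume that 1 is not a linear combination of the polynomials in $\mathcal F$. To arrange this, take new variables $z,z'$, replace each $f$ by $zf$, and add $zz'-1$. This does not increase $\omega$, and it decreases $\omega$ by at most a constant factor, because
\[
\rank f(Z)\le\rank(zf)(Z)+\rank(zz'-1)(Z).
\]
There is then a linear functional $\psi$ on polynomials with $\psi(1)=1$ and $\psi(f)=0$ for all $f\in\mathcal F$.

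Let $\mu$ be the number of marked variables and put $q=4\mu$. Form a $q\times q$ array $\Pi=(z_{\alpha(i,j)})$ with the marked variables in the first $\mu$ diagonal positions and distinct new variables elsewhere. Any assignment of partial permutations to the marked variables extends to one for which the block matrix $\Pi(Z)$ is a permutation matrix.

Let $k$ be the total number of variables. Let $\mathcal W$ be the set of suffixes of the monomials in $\mathcal F$, including the empty word $\varnothing$. Put $h=\max\{|\mathcal W|,q\}$ and $d=(k+1)h$. There are four groups of wires $x,y,x',y'$ indexed by $\Z_d$, and two groups of erasable wires $x'',y''$ indexed by $\{1,\dots,q\}$. Thus $e=4d+2q$.

For $1\le\ell\le h$, \emph{gate} $\ell$ has input $\gin(\ell)=x_{(k+1)\ell}$ and outputs $\gout(\ell,j)=y_{(k+1)\ell+j}$, $1\le j\le k$. Identify the words of $\mathcal W$ with distinct gates. Call $x$ \emph{sparse} if it vanishes outside the gate inputs. Given $Z_1,\dots,Z_k$, define the block circulant matrix $C(Z)$ by $(C(Z)x)_i=\sum_{j=1}^kZ_jx_{i-j}$. Then
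\begin{equation}\label{eq:gate}
x\text{ sparse and }y=C(Z)x\quad\Longrightarrow\quad\gout(\ell,j)=Z_j\gin(\ell).
\end{equation}

We specify each demand by linear equations in the wires and a parameter. The space $D$ consists of the solutions for all parameter values, and $D'$ of those for parameter zero. Let $R$ be the cyclic shift on $\Z_d$. In the first five demands, $x''=y''=0$.
\begin{itemize}
\item[(D1)] $x=v$ and $x'=y'=0$.
\item[(D2)] $x'=v$ and $x=y=0$.
\item[(D3)] $x=x'=v$ and $y=y'$.
\item[(D4)] $x=v$, $x'=Rv$ and $y'=Ry$.
\item[(D5)] The parameter is $(v,v')$. We require $x_0'=v'$, $x_i'=0$ for $i\ne0$, and $y_i'=0$ for $i\notin\{1,\dots,k\}$. We also require that $x$ is sparse, that $\gin(\varnothing)=v$, that $\gin(z_jw)=\gout(w,j)$ whenever $z_jw\in\mathcal W$, and that $\sum_wf_w\gin(w)=0$ for each $f=\sum_wf_ww\in\mathcal F$.
\end{itemize}
If $q>0$, we add three more.
\begin{itemize}
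\item[(D6)] $x''=v$ and $x=y=x'=y'=0$.
\item[(D7)] $y''=v$ and $x=y=x'=y'=0$.
\item[(D8)] $x''=v$, $x'=y'=0$, $x$ is sparse, $\gin(j)=v_j$ for $j\le q$, and $y_i''=\sum_{j=1}^q\gout(j,\alpha(i,j))$ for $i\le q$.
\end{itemize}
Each set of equations has a solution for every parameter value. For (D5), take $\gin(w)=\psi(w)v$. Hence $N$ meets a demand exactly when it contains a solution for every parameter with entries in $\F_p^n$.

The demands (D1), (D2) and, if present, (D6) span $\F_p^e$, so Lemma \ref{lem:carry} applies with $r=5$ or $r=8$. With $\rho_0=2d+3q/4$, we will show
\begin{equation}\label{eq:equiv}
0\le\rho^*-\rho_0\le\omega\le O(\rho^*-\rho_0).
\end{equation}

\subsubsection{From matrices to a subspace}
Suppose $\sum_f\rank f(Z)=\eta$, with the marked variables assigned partial permutations and $\Pi(Z)$ completed to a permutation matrix. The subspace
\[
N_0=\{y=C(Z)x,\ \ y'=C(Z)x',\ \ y''=\Pi(Z)x''\}
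\]
has $\rho(N_0)=n\rho_0$, since each matched pair of erasable coordinates contributes one dimension unless both are erased. It meets every demand except possibly (D5). By \eqref{eq:gate}, it contains a solution of (D5) whenever $f(Z)v=0$ for all $f$, namely one with $\gin(w)=w(Z)v$. These parameters form a subspace of codimension at most $\eta$. Adding at most $\eta$ vectors to $N_0$ therefore meets (D5) as well. This gives $\rho^*\le\rho_0+\omega$.

\subsubsection{From a subspace to matrices}
Suppose $N$ meets all demands, and write $\rho(N)=n\rho_0+\eta$. By (D1) and (D2), $N$ contains a graph $y=Cx$ supported on $(x,y)$ and a graph $y'=C'x'$ supported on $(x',y')$. Let $N''$ consist of the elements of $N$ supported on $(x'',y'')$. Then
\[
\rho(N)=(\dim N-\dim N'')+\rho(N''),\qquad\dim N-\dim N''\ge2dn.
\]
If $q=0$, then $N''=0$. Otherwise Lemma \ref{lem:perm} applies to $N''$, by (D6) and (D7). In both cases, $\eta\ge0$ and $\dim N\le(2d+q)n+5\eta$. For $q>0$, the space $N''$ also contains a graph $y''=C''x''$, with $C''$ within rank $O(\eta)$ of a permutation matrix.

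The direct sum $N_0$ of these graphs has codimension at most $5\eta$ in $N$. We use the following observation: a subspace of codimension $\ell$ in $N$ contains a solution of any given demand for all parameters in a subspace of codimension at most $\ell$. Applied to $N_0$ and (D3)--(D5), it gives
\[
\rank(C-C')\le5\eta,\qquad\rank(C'R-RC)\le5\eta,\qquad\rank C_{i,0}'\le5\eta\quad(i\notin\{1,\dots,k\}),
\]
where subscripts denote $n\times n$ blocks. The first two bounds give $\rank(C_{i+1,j+1}-C_{i,j})\le10\eta$ for all $i,j$. With $Z_j=C_{j,0}$, we conclude that $\rank(C-C(Z))=O(\eta)$.

Thus $y=C(Z)x$ holds on a subspace of $N_0$ of codimension $O(\eta)$ in $N$. Apply the observation to this subspace and use \eqref{eq:gate}. Demand (D5) gives $\rank f(Z)=O(\eta)$ for every $f\in\mathcal F$. Demand (D8) gives $\rank(C''-\Pi(Z))=O(\eta)$. Each marked $Z_j$ is therefore within rank $O(\eta)$ of a block of a permutation matrix, and such a block is a partial permutation. Replacing the marked matrices by these blocks changes each $f(Z)$ by rank $O(\eta)$. Hence $\omega=O(\eta/n)$, which proves \eqref{eq:equiv}.

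\subsubsection{Choice of the cross link}
The spaces $D_1',D_2',D_3'$ have dimension $d$, and $D_6'$, if present, has dimension $q$. So $\beta+\rho_0$ is a positive integer. Take the groups and the map $t$ of Lemma \ref{lem:carry}, and let $\mathcal V=\Z_p^{\beta+\rho_0}$. Then
\[
\lambda-c=(\rho^*-\rho_0)\log p.
\]
The theorem follows from \eqref{eq:equiv} and Theorem \ref{thm:cut}. Only the moduli $p^9$ and $2^{15}$ occur, so integer upper bounds for the two constants $\kappa_m$ can be built into the algorithm.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:perm}}\label{app:perm}
Let $I$ and $J$ be independent uniform subsets of $\{1,\dots,\nu\}$, giving the kept coordinates of the two factors. Write $\F^I$ for the space of binary vectors supported on $I$, and $E_I$ for the diagonal projection onto it. For a subspace $D\subseteq\F_2^\nu$, define
\[
\chi(D)=\E\big[\dim D|_J+\dim D|_{J^c}-\dim D\big]\ge0,
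\]
so that $\E\dim D|_J=(\dim D+\chi(D))/2$.

\setcounter{subsubsection}{0}
\subsubsection{Reduction to an invertible matrix}
Let $N_1=\{x:(x,0)\in N\}$, which has dimension $\dim N-\nu$. Let $D_I$ be the set of $y$ such that $(x,y)\in N$ for some $x$ with $x|_I=0$. The projection of $N$ onto the kept coordinates has dimension $|I|+\dim D_I|_J$, and $\dim D_I=\nu-|I|+\dim N_1|_I$. Taking expectations gives
\begin{equation}\label{eq:rho}
\rho(N)\ge\tfrac34\nu+\tfrac14(\dim N-\nu)+\tfrac12\E\chi(D_I).
\end{equation}
This proves the first two assertions.

With $N_2=\{y:(0,y)\in N\}$, the relation $N$ induces an isomorphism $\F_2^\nu/N_1\to\F_2^\nu/N_2$. Lift it to an invertible matrix $Z$. The graph of $Z$ lies in $N$, and applying \eqref{eq:rho} to this graph gives $\E\chi(Z\F^I)\le2\eta$.

\subsubsection{Approximation by coordinate subspaces}
We claim that for every $D$ there is a set $\varphi$ with
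\begin{equation}\label{eq:coord}
\dim D+|\varphi|-2\dim(D\cap\F^\varphi)\le3\chi(D).
\end{equation}
Regard the coordinates as functionals on $D$. Given the partition $(J,J^c)$, let $\varphi$ contain each coordinate that is not in the span of the part to which it does not belong. The coordinates outside $\varphi$ lie in the spans of both parts. Hence the expected codimension of $D\cap\F^\varphi$ in $D$ is at most $\chi(D)$.

The probability that $j\in\varphi$ equals the probability that $j$ is not in the span of $J\setminus\{j\}$. The latter event is independent of whether $j\in J$, and it holds for at most $\dim D|_J$ elements of $J$. Thus $\E|\varphi|\le2\,\E\dim D|_J=\dim D+\chi(D)$. So \eqref{eq:coord} holds on average over $J$, and hence for some $J$.

Choose such a set $\varphi(I)$ for each $D=Z\F^I$, and let $d_I$ be the left side of \eqref{eq:coord}. Then $\E d_I\le6\eta$. Since $Z\F^I\cap Z\F^{I^c}=0$, we have $|\varphi(I)\cap\varphi(I^c)|\le d_I+d_{I^c}$. The matrices $Q_I=ZE_IZ^{-1}$ and $E_{\varphi(I)}$ agree on
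\[
\big(Z\F^I\cap\F^{\varphi(I)}\big)\oplus\big(Z\F^{I^c}\cap\F^{\varphi(I^c)\setminus\varphi(I)}\big),
\]
which has codimension at most $2(d_I+d_{I^c})$. Therefore $\E\rank(Q_I-E_{\varphi(I)})\le24\eta$.

\subsubsection{Finding the permutation}
This step follows the dictatorship test of \cite{PRS}. Identify sets with their indicator vectors in $\F_2^\nu$, and let $I'$ be an independent copy of $I$. Since $Q_I$ is linear in $I$, the vector $\varphi(I)+\varphi(I')+\varphi(I+I')$ has expected weight $O(\eta)$.

A Boolean function that violates additivity on a fraction $\epsilon$ of pairs differs from a linear function on at most a fraction $\epsilon$ of points \cite{BCHKS}. Applying this to each coordinate of $\varphi$ gives a matrix $\Lambda$ with $\E\rank(Q_I-E_{\Lambda I})=O(\eta)$. Every fixed $I$ is the sum of the two uniform vectors $I'$ and $I+I'$. Hence
\begin{equation}\label{eq:all}
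\rank(Q_I-E_{\Lambda I})=O(\eta)\qquad\text{for every }I.
\end{equation}

As $Q_{I\cap I'}=Q_IQ_{I'}$, the sets $\Lambda(I\cap I')$ and $(\Lambda I)\cap(\Lambda I')$ differ in $O(\eta)$ positions. In a row of $\Lambda$ of weight at least two, their difference is a nonzero bilinear form in $(I,I')$, and so it equals 1 with probability at least $1/4$. There are thus $O(\eta)$ such rows.

Let $I_0$ be the set of columns that contain no 1 from a row of weight one. Then $\Lambda I_0$ has weight $O(\eta)$, and \eqref{eq:all} gives $|I_0|=\rank Q_{I_0}=O(\eta)$. Select one row of weight one for each column outside $I_0$, and extend these rows to a permutation matrix $P$. It differs from $\Lambda$ in $O(\eta)$ rows. Since $E_{PI}=PE_IP^{-1}$, the matrix $M=P^{-1}Z$ satisfies $\rank(ME_I-E_IM)=O(\eta)$ for every $I$.

\subsubsection{Removing the off-diagonal part}
It follows that every submatrix of $M$ with disjoint row and column sets has rank $O(\eta)$. Take a maximal nonsingular submatrix of this kind, possibly empty, with row set $I_1$ and column set $I_2$. By maximality,
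\[
M-M_{\cdot,I_2}(M_{I_1,I_2})^{-1}M_{I_1,\cdot}
\]
vanishes at every position $(i,j)$ with $i\ne j$ and $i,j\notin I_1\cup I_2$. So $M$ is within rank $O(\eta)$ of a diagonal matrix. That diagonal matrix has $O(\eta)$ zeros on its diagonal, because $M$ is invertible, and its other diagonal entries equal 1. Thus $\rank(Z-P)=O(\eta)$.\hfill$\blacksquare$

\end{document}
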